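# How Much Can Be Pooled Across Adaptive Batches? Exact Efficiency Bounds for Online Debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-batch experiment of Deshpande, Javanmard and Mehrabi. A pilot estimate from a first batch of Gaussian covariates determines the half-space from which a second batch is drawn. We find the best asymptotic variance for one regression coefficient, with its exact constant.

Take a Lasso pilot, $p\ge n$, and sparsity $\log p\ll s\ll\sqrt n/\log p$. Let the covariance be well conditioned, with the target row of its inverse bounded in $\ell_1$, and consider parameters for which the second-batch variance stabilizes. Then the inverse-variance average of the two batchwise debiased estimates is asymptotically minimax, even among estimators that know the policy and the covariance. The Fisher information of the pooled design can be larger by a factor approaching $n/n_2$, where $n_2$ is the size of the second batch, but it cannot be attained uniformly. It becomes the correct bound when $\|\theta\|_2\gg\sqrt{s\log p/n}$, and this threshold is sharp in order. The original online debiased estimator falls short of both bounds.

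The lower bound follows from an exact efficiency formula for submodels with many weak coefficients. The formula depends on the empirical distribution of these coefficients and is attained by a Stein-corrected empirical Bayes estimator.

## 1 Introduction

Many experiments run in two phases, with the first phase deciding whom to recruit in the second. The later design then depends on the earlier noise, and estimators that ignore this can be biased. Deshpande, Javanmard and Mehrabi [DJM19] resolved this problem for sparse regression by *online debiasing*, which corrects each batch with its own debiasing matrix. Their confidence intervals have the optimal order $n^{-1/2}$.

Online debiasing eliminates the nuisance coefficients separately in each batch. For a design fixed in advance, it would be more efficient to eliminate them once, from the pooled sample. We ask:

> *How much of the gain from pooling survives when one batch determines the next?*

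We use the Gaussian version of their model [DJM19, Example 4.5]. The responses are

$$y_i=\langle x_i,\theta\rangle+\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}\sim\mathsf N(0,1),\qquad\theta\in\mathbb R^p,$$

and the target is one coordinate $\theta_a$. The batch sizes are $n_1=\alpha n$ and $n_2=\beta n$, for fixed $\alpha,\beta>0$ with $\alpha+\beta=1$.

The first batch has i.i.d. covariates from $\mathsf N(0,\Sigma)$. It yields a pilot estimate $\hat\theta^1$ with direction $u=\hat\theta^1/\|\hat\theta^1\|_\Sigma$. The second batch is drawn from $\mathsf N(0,\Sigma)$ conditioned on $\langle x,u\rangle\ge\varsigma$, for a fixed $\varsigma>0$. If $\hat\theta^1=0$, we put $u=0$ and do not condition.

Write $\Sigma_1=\Sigma$ and $\Omega_1=\Omega=\Sigma^{-1}$. Given the first batch, the second is subgaussian, with second moment

$$\Sigma_2=\Sigma+c\,\Sigma uu^{\sf T}\Sigma,\qquad \Omega_2=\Sigma_2^{-1}=\Omega-\frac c{1+c}uu^{\sf T},\qquad c=\frac{\varsigma\varphi(\varsigma)}{\Phi(-\varsigma)}. \tag{1}$$

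The *alignment* of the policy with the target is $\hat r=u_a^2/\Omega_{aa}\in[0,1]$. Suppose that $\hat r\to r\in(0,1)$ in probability, and write variances as $\Omega_{aa}/(nI)$. Define

$$I_\omega(r)=1+\frac{r}{(\beta c)^{-1}+(1-r)\,\omega}. \tag{2}$$

By (1), three natural values of $I$ are as follows.

| | Variance times $n$ | $I$ |
|---|---|---|
| Online debiasing | $\alpha\Omega_{aa}+\beta(\Omega_2)_{aa}$ | $I^{\sf on}(r)=\big(1-\frac{\beta cr}{1+c}\big)^{-1}$ |
| Batchwise information | $\big(\alpha/\Omega_{aa}+\beta/(\Omega_2)_{aa}\big)^{-1}$ | $I_{1/\beta}(r)$ |
| Pooled information | $\big((\alpha\Sigma+\beta\Sigma_2)^{-1}\big)_{aa}$ | $I_1(r)$ |

These satisfy $I^{\sf on}<I_{1/\beta}<I_1$, and both gaps can be large. As $c\to\infty$ and then $r\to1$, we have $I_{1/\beta}/I^{\sf on}\to\infty$ and $I_1/I_{1/\beta}\to n/n_2$.

### 1.1 Why pooling can fail

The second batch measures $u^{\sf T}\Sigma\theta$ with extra precision. This quantity mixes $\theta_a$ with one linear combination of nuisance coefficients, which must be estimated and subtracted. In (2), $\omega/n$ is the variance of that estimate. The pooled value $\omega=1$ credits it with all $n$ samples. The batchwise value $\omega=1/\beta$ credits it with the second batch alone.

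The combination, however, was chosen by the first batch. When many coefficients lie near the Lasso threshold, noise decides which ones are selected. We construct distributions of coefficients for which the first batch leaves the selected ones highly uncertain. The value $\omega=1/\beta$ is then unavoidable.

## 2 Information under adaptive collection

We first say what it means for a variance to be the best possible.

**Definition 2.1 (Information).** Let $\Theta_n(\delta)$ be parameter sets that increase with $\delta>0$. They have *information* $I$ if both of the following hold.

(i) For all $\delta,z>0$ and all estimators $T_n$,

$$\limsup_{n\to\infty}\ \inf_{\theta\in\Theta_n(\delta)}\mathbb P_\theta\Big\{\sqrt{n/\Omega_{aa}}\,|T_n-\theta_a|\le z\Big\}\le2\Phi(z\sqrt I)-1 .$$

(ii) Some estimator satisfies $\sqrt{n/\Omega_{aa}}\,(T_n-\theta_a)\Rightarrow\mathsf N(0,1/I)$ along every sequence $\theta\in\Theta_n(\delta_n)$ with $\delta_n\to0$.

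Estimators may be randomized and may use $\Sigma$ and the policy. The information therefore determines the shortest uniformly valid confidence interval of fixed length. Our results are as follows.

1. For submodels with many weak coefficients of empirical distribution $G$, the information is $I_{\omega(G)}(r)$, with $\omega(G)$ explicit (Theorem 3.5). This covers a Lasso pilot with $p\ge n$, under Assumption 3.2, and a least squares pilot with $1\ll p\ll\sqrt n$.
2. For the Lasso pilot, $\omega(G)$ takes every value in $(0,1/\beta)$ (Proposition 3.6). Locally, the pooled information is thus neither an upper nor a lower bound.
3. Under Assumption 3.2, the class of all sparse vectors with limiting alignment $r$ has exactly the batchwise information. Its subclass of strong signals has exactly the pooled information (Theorem 4.1).

**Comparison with earlier work.** Three lines of research are closest.

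1. The lower bounds of [KDL+21, Lat23], discussed further in [LYG+23], show that fully sequential policies can inflate the error of a linear functional by dimension-dependent factors. They hold up to unspecified constants. Here there is one adaptive decision, each batch has a well-conditioned second moment, and the constant is exact.
2. Li and Owen [LO23] show, for treatment effects, that pooling dominates linear aggregation and is feasible when the adaptive design converges. Related efficiency theory uses directional stability [SZK+26] or average propensities [LS26]. In our hard instances the pooled variance converges but $u$ remains random, and aggregation turns out to be minimax. Batchwise estimates were used to restore normality in [ZJM20]. Chen and Andrews [CA23] prove the optimality of using only the last batch when *conditional* validity is required, a requirement we do not impose.
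3. Our estimate of the nuisance combination builds on Stein's identity [Ste81] and on Robbins' "$u,v$" method. The mixture argument in our lower bound follows Zhang's efficiency theory for that method [Zha05]. Bayes lower bounds for a selected mean go back at least to [SS86].

**Notation.** We write $\|x\|_\Sigma^2=x^{\sf T}\Sigma x$ and $z_+=\max(z,0)$. Scalar functions act on vectors entrywise. The sample second moment of batch $\ell$ is $\hat\Sigma_\ell$, and $\|\cdot\|_\infty$ is the largest absolute entry. The standard normal density and distribution function are $\varphi$ and $\Phi$. "With high probability" means with probability tending to one.

## 3 Many weak coefficients

Consider submodels $\theta(h)=\theta^*+Vh/\sqrt n$, with $h=(h_0,\dots,h_m)$, such that

$$\|V^{\sf T}\Sigma V-\mathrm I\|_F\to0,\qquad e_a^{\sf T}V=(\sqrt{\Omega_{aa}},0,\dots,0),\qquad m=o(\sqrt n). \tag{3}$$

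The target corresponds to $h_0$. Let $Z$ and $Z^{(2)}$ be the least squares estimates of $h$ from the first and second batch. In both examples below, $\sqrt n\,\hat\theta^1$ is close to $Vg(Z)$ for a scalar function $g$.

**Example 3.1 (Least squares pilot).** Let $p=m+1\to\infty$ with $p=o(\sqrt n)$, let $\Sigma\succ0$, and let $\hat\theta^1$ be the least squares estimate. Take $\theta^*=0$, and let $V$ be a $\Sigma$-orthonormal basis with first column $\Omega e_a/\sqrt{\Omega_{aa}}$. Here $g(z)=z$.

**Assumption 3.2 (Sparse regime).** For constants $\Lambda_0\in(0,1]$, $L<\infty$ and $A\ge16/\Lambda_0$:

1. $\Sigma$ has unit diagonal and eigenvalues in $[\Lambda_0,1/\Lambda_0]$, and $\|\Omega e_a\|_1\le L$.
2. $p\ge n$, $s/\log p\to\infty$ and $s\log p/\sqrt n\to0$.
3. The pilot minimizes $\frac1{2n_1}\sum_{i\le n_1}(y_i-\langle x_i,\theta\rangle)^2+\lambda\|\theta\|_1$, with $\lambda=A\sqrt{\log p/n_1}$.

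Under this assumption, choose integers $k\to\infty$ with $k\log p=o(s)$. Let $K$ consist of $a$ and the positions of the $k-1$ other entries of $\Omega e_a$ that are largest in magnitude. Let $V_0$ equal $\Omega e_a/\sqrt{\Omega_{aa}}$ on $K$ and zero elsewhere.

**Lemma 3.3.** *Under Assumption 3.2, for large $n$ there is a set $J\subset[p]\setminus K$ of size $m=\lfloor s/2\rfloor$ with*

$$\|\Sigma_{JJ}-\mathrm I\|_F=O(s/\sqrt p),\qquad\max_{j\notin J}\|\Sigma_{jJ}\|_1\le1-\Lambda_0/2.$$

*The matrix $V=[V_0,(e_j)_{j\in J}]$ satisfies (3).*

**Example 3.4 (Lasso pilot).** Under Assumption 3.2, take this $V$ and $\theta^*=\lambda\mathbf 1_J$. Then $\theta(h)$ is $s$-sparse. For bounded $h_1,\dots,h_m$, its entries on $J$ lie within $O(n^{-1/2})$ of the Lasso threshold. Here $g(z)=z_+$.

### 3.1 The efficiency bound

Let $G$ be a distribution on a fixed interval $[-B,B]$, and put $\tau^2=\beta/\alpha$. Consider the scalar model

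$$\mathsf H\sim G,\qquad\mathsf Y=\mathsf H+\mathsf N(0,1),\qquad\mathsf Z=\mathsf Y+\mathsf N(0,\tau^2),$$

with independent noises. Here $\mathsf Y$ stands for the pooled estimate of one coefficient, and $\mathsf Z$ for its first-batch estimate. Let $\mu(y)$ and $v(y)$ be the mean and variance of $\mathsf H$ given $\mathsf Y=y$. Put $\bar g(y)=\mathbb E[g(\mathsf Z)\mid\mathsf Y=y]$, which does not depend on $G$, and $\gamma=\mathbb Eg(\mathsf Z)^2$. Define

$$\omega(G)=\frac{\mathbb E\big[\bar g(\mathsf Y)^2+\bar g'(\mathsf Y)^2+(g(\mathsf Z)-\bar g(\mathsf Y))^2\,v(\mathsf Y)\big]}{\gamma}. \tag{4}$$

For $r\in(0,1)$, let $b=\sqrt{\gamma r/(1-r)}$. Write $G_h$ for the empirical distribution of $h_1,\dots,h_m$, and $d_W$ for the Wasserstein-1 distance. Set

$$\mathcal H_n(\delta)=\Big\{h:\ |h_0/\sqrt m-b|\le\delta,\ \ \max_{j\ge1}|h_j|\le B,\ \ d_W(G_h,G)\le\delta\Big\}.$$

**Theorem 3.5.** *In Examples 3.1 and 3.4, for every $G$ on $[-B,B]$ and every $r\in(0,1)$, the sets $\{\theta(h):h\in\mathcal H_n(\delta)\}$ have information $I_{\omega(G)}(r)$. Moreover, $\hat r\to r$ in probability along $h\in\mathcal H_n(\delta_n)$ whenever $\delta_n\to0$.*

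The derivative term in (4) is the cost of correcting for selection. The last term concerns the part of the selection that is independent of the pooled estimate. For that part, shrinkage introduces no bias.

**Proposition 3.6.** *In both examples, $\omega(G)\le1/\beta$.*

1. *For the Lasso pilot, $\omega(G)$ takes every value in $(0,1/\beta)$ as $G$ ranges over compactly supported distributions.*
2. *For the least squares pilot,*
$$\omega(G)=\frac{\mathbb E\mathsf H^2+2+\tau^2\,\mathbb Ev(\mathsf Y)}{\mathbb E\mathsf H^2+1+\tau^2}.$$
*In particular, if $n_2<n_1$, then $\omega(G)>1$ for every $G$.*

The second statement shows that pooling can fail even when $p$ diverges arbitrarily slowly. Values $\omega<1$ are possible because the risk averages over the random direction $u$, as in Brown's ancillarity paradox [Bro90].

### 3.2 Constructing the efficient estimator

Put $w=g(Z)/\|g(Z)\|_2$, with $w=e_0$ if $g(Z)=0$. Draw an independent $\Xi\sim\mathsf N(0,(1+c)/(\beta c))$, and split the second batch into

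$$Z'=Z^{(2)}-\frac{c\,\Xi}{1+c}\,w,\qquad W=\langle w,Z^{(2)}\rangle+\frac{\Xi}{1+c}. \tag{5}$$

Let $Y=\alpha Z+\beta Z'$. Choose a distribution $\hat G$ on $[-B,B]$ to minimize the Kolmogorov distance between $\hat G*\mathsf N(0,1)$ and the empirical distribution of $Y_1,\dots,Y_m$. Let $\hat\mu$ be its posterior mean function. We estimate $S=\sum_{j\ge1}g(Z_j)h_j$ by

$$\hat S=\sum_{j=1}^m\Big[\bar g(Y_j)Y_j-\bar g'(Y_j)+\big(g(Z_j)-\bar g(Y_j)\big)\hat\mu(Y_j)\Big].$$

With $\hat I=I_{\omega(\hat G)}(w_0^2)$, the estimator of $\theta_a$ is

$$T_n=\sqrt{\frac{\Omega_{aa}}n}\cdot\frac{Y_0+(\hat I-1)\tilde h_0}{\hat I},\qquad\tilde h_0=\frac{W-\hat S/\|g(Z)\|_2}{w_0}. \tag{6}$$

It uses the submodel $(\theta^*,V)$ and the bound $B$, but neither $G$ nor $r$. The proofs for this section are in Appendix A.

## 4 Sparse regression with a Lasso pilot

We now let the support and the coefficients be arbitrary. For $r\in(0,1)$ and a sequence $\rho_n\ge0$, define

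$$\Theta_n(\delta)=\Big\{\theta:\ \|\theta\|_0\le s,\ \ \|\theta\|_2\ge\rho_n\sqrt{s\log p/n},\ \ \mathbb P_\theta\{|\hat r-r|>\delta\}\le\delta\Big\}.$$

By (1), the last condition says that the second-batch variance $(\Omega_2)_{aa}$ is nearly deterministic. This corresponds to the stability property of [DJM19]. They derive it from a Lipschitz condition on $\hat\theta^1\mapsto\Sigma_2$ and an accompanying rate condition. We impose stability directly, and do not claim that our hard instances meet those sufficient conditions.

**Theorem 4.1.** *Let Assumption 3.2 hold, and let $r\in(0,1)$.*

1. *If $\rho_n\le1$, and in particular if the signal strength is unrestricted, then $\Theta_n(\delta)$ has the batchwise information $I_{1/\beta}(r)$.*
2. *If $\rho_n\to\infty$, then $\Theta_n(\delta)$ has the pooled information $I_1(r)$.*

### 4.1 Constructing the minimax estimator

For vectors $q,f$, define

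$$T_\ell(q;f)=\langle q,\hat\theta^1\rangle+\frac1{n_\ell}\sum_{i\in\text{batch }\ell}\langle f,x_i\rangle\big(y_i-\langle x_i,\hat\theta^1\rangle\big).$$

Following [JM14], let $f_\ell$ solve

$$\text{minimize }f^{\sf T}\hat\Sigma_\ell f\quad\text{subject to}\quad\|\hat\Sigma_\ell f-e_a\|_\infty\le C\sqrt{\log p/n}, \tag{7}$$

for a large constant $C$, and let $\hat\sigma_\ell^2$ be the optimal value. The first part of Theorem 4.1 is attained by

$$T^{\sf bw}=\frac{\sum_\ell(n_\ell/\hat\sigma_\ell^2)\,T_\ell(e_a;f_\ell)}{\sum_\ell n_\ell/\hat\sigma_\ell^2}. \tag{8}$$

This estimator does not use $\Sigma$ or $\Sigma_2$.

**Remark 4.2.** The estimator of [DJM19] gives the two batches the weights $\alpha$ and $\beta$. It also starts from the full-sample Lasso, and adds to (7) an $\ell_1$ constraint that $\Omega_\ell e_a$ is assumed to satisfy. These last two changes do not affect the argument of Appendix B.1, so its variance corresponds to $I^{\sf on}(r)$. Thus reweighting strictly improves online debiasing, and no further minimax improvement is possible over the unrestricted class.

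The proofs for this section are in Appendix B.

## 5 Concluding remarks

In a high-dimensional adaptive experiment, the best variance is not determined by the limits of the batchwise and pooled variances. It also depends on how the policy responds to noise, and (4) gives this dependence exactly in our two examples.

Our results concern Gaussian covariates, two batches and a convergent alignment. They do not cover time series, or the ridge and debiased Lasso pilots used in the simulations of [DJM19].

## References

[BC13] A. Belloni and V. Chernozhukov, *Least squares after model selection in high-dimensional sparse models*, Bernoulli 19 (2013).

[Bro90] L. D. Brown, *An ancillarity paradox which appears in multiple linear regression*, Ann. Statist. 18 (1990).

[BRT09] P. Bickel, Y. Ritov and A. Tsybakov, *Simultaneous analysis of Lasso and Dantzig selector*, Ann. Statist. 37 (2009).

[CA23] J. Chen and I. Andrews, *Optimal conditional inference in adaptive experiments*, arXiv:2309.12162.

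[DJM19] Y. Deshpande, A. Javanmard and M. Mehrabi, *Online debiasing for adaptively collected high-dimensional data with applications to time series analysis*, arXiv:1911.01040.

[GL95] R. Gill and B. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli 1 (1995).

[JM14] A. Javanmard and A. Montanari, *Confidence intervals and hypothesis testing for high-dimensional regression*, JMLR 15 (2014).

[KDL+21] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. Wainwright, *Near-optimal inference in adaptive linear regression*, arXiv:2107.02266.

[Lat23] T. Lattimore, *A lower bound for linear and kernel regression with adaptive covariates*, COLT (2023).

[LO23] H. Li and A. Owen, *Double machine learning and design in batch adaptive experiments*, arXiv:2309.15297.

[LS26] J. Li and D. Simchi-Levi, *Semiparametric efficiency in sequential experiments: characterization and design via average propensity*, arXiv:2606.31190.

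[LYG+23] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang, *Statistical limits of adaptive linear models: low-dimensional estimation and inference*, arXiv:2310.00532.

[RWY10] G. Raskutti, M. Wainwright and B. Yu, *Restricted eigenvalue properties for correlated Gaussian designs*, JMLR 11 (2010).

[SS86] H. Sackrowitz and E. Samuel-Cahn, *Evaluating the chosen population: a Bayes and minimax approach*, IMS Lecture Notes 8 (1986).

[Ste81] C. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist. 9 (1981).

[SZK+26] Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut, *Efficient inference after directionally stable adaptive experiments*, arXiv:2602.21478.

[vdVW96] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[Zha05] C.-H. Zhang, *Estimation of sums of random variables: examples and information bounds*, Ann. Statist. 33 (2005).

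[ZJM20] K. Zhang, L. Janson and S. Murphy, *Inference for batched bandits*, NeurIPS (2020).

## A Proofs of Section 3

### A.1 Technical preliminaries

We use the local asymptotic minimax theorem [vdVW96, Theorem 3.11.5]. Suppose that $(P_{n,\eta})$, with $\eta=(\eta_0,\eta_1)\in\mathbb R^2$, is locally asymptotically normal with nonsingular information matrix $\mathcal J$. Then any estimators of $\eta_0$ satisfy

$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{\eta\in F}P_{n,\eta}\{|T_n-\eta_0|>z\}\ge\mathbb P\{|\mathsf N(0,(\mathcal J^{-1})_{00})|>z\}. \tag{9}$$

We also need a second expression for $\omega$. Put $\chi(y)=\bar g(y)(y-\mu(y))-\bar g'(y)$. By Gaussian integration by parts, the variable

$$\bar g(\mathsf Y)(\mathsf Y-\mathsf H)-\bar g'(\mathsf Y)=\chi(\mathsf Y)+\bar g(\mathsf Y)(\mu(\mathsf Y)-\mathsf H)$$

has mean zero and second moment $\mathbb E[\bar g^2+\bar g'^2]$. The two terms on the right are orthogonal. Hence $\mathbb E\chi(\mathsf Y)=0$ and

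$$\gamma\,\omega(G)=\mathbb E[g(\mathsf Z)^2v(\mathsf Y)]+\mathbb E\chi(\mathsf Y)^2. \tag{10}$$

Under weak convergence of distributions on $[-B,B]$, the functions $\mu$, $v$ and the density of $\mathsf Y$ converge locally uniformly. By dominated convergence, $\gamma$ and $\omega$ are continuous in $G$.

### A.2 Reduction to a sequence model

**Lemma A.1.** *Assume (3). Let $w=w(Z)$ be a unit vector with $\|u-Vw\|_\Sigma=o_P(1)$, uniformly over a set of values of $h$. Then $\hat r=w_0^2+o_P(1)$. Moreover, the regression data and the observations*

$$Z=h+\mathsf N(0,\mathrm I/\alpha),\quad Z'=h+\mathsf N(0,\mathrm I/\beta),\quad W=\langle w(Z),h\rangle+\mathsf N(0,(\beta c)^{-1}), \tag{11}$$

*with independent noises, can each be simulated from the other without knowing $h$, with total variation error $o(1)$ uniformly over the set. One direction is given by (5).*

*Proof.* The first claim follows from $|u_a-(Vw)_a|\le\sqrt{\Omega_{aa}}\,\|u-Vw\|_\Sigma$.

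Let $U_\ell$ consist of the design of batch $\ell$ and its least squares residuals in the submodel. Put $\hat Q_\ell=V^{\sf T}\hat\Sigma_\ell V$. The data are equivalent to $(U_1,Z,U_2,Z^{(2)})$. Generate these four variables in order. The conditional laws of $U_1$ and $U_2$ do not involve $h$. Those of $Z$ and $Z^{(2)}$ are $\mathsf N(h,(\alpha\hat Q_1)^{-1})$ and $\mathsf N(h,(\beta\hat Q_2)^{-1})$.

The entries of $V^{\sf T}x_i$ have bounded conditional fourth moments, so

$$\mathbb E\|\hat Q_\ell-V^{\sf T}\Sigma_\ell V\|_F^2=O(m^2/n)=o(1).$$

Together with (1) and (3), this gives $\|\hat Q_1-\mathrm I\|_F=o_P(1)$ and $\|\hat Q_2-\mathrm I-cww^{\sf T}\|_F=o_P(1)$.

For $Q\succeq\mathrm I$, Pinsker's inequality bounds the total variation distance between $\mathsf N(h,P^{-1})$ and $\mathsf N(h,Q^{-1})$ by a constant times $\|P-Q\|_F$. We may therefore replace $\hat Q_2$ by $\mathrm I+cww^{\sf T}$, and then $\hat Q_1$ by $\mathrm I$, at a total cost of $o(1)$. In the resulting experiment, $(Z,Z^{(2)})$ is sufficient by factorization.

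In (11), the pair $\big(Z,(\mathrm I+cww^{\sf T})^{-1}(Z'+cWw)\big)$ is sufficient and has the same law as this $(Z,Z^{(2)})$. The variable $\Xi=W-\langle w,Z'\rangle$ is independent of the pair and has law $\mathsf N(0,(1+c)/(\beta c))$. Solving for $Z'$ and $W$ gives (5). ∎

### A.3 Proof of Lemma 3.3

Put each index outside $K$ into a set $J'$ independently with probability $q=s/p$. Then $|J'|\ge m$ with high probability. Every row of $\Sigma$ has $\ell_2$ norm at most $1/\Lambda_0$, so

$$\mathbb E\|\Sigma_{J'J'}-\mathrm I\|_F^2\le s^2/(p\Lambda_0^2).$$

By Markov's inequality, the first bound of the lemma holds with probability at least $3/4$.

Call an off-diagonal entry *large* if its magnitude exceeds $\Lambda_0/16$. Each row has $O(1)$ large entries. So the probability that some row has two large entries in $J'$ is $O(pq^2)=o(1)$. Every off-diagonal entry has magnitude at most $1-\Lambda_0$, by the eigenvalue bound for $2\times2$ submatrices.

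Let $R_j$ be the sum of the magnitudes of the remaining off-diagonal entries of row $j$ in $J'$. Put $\ell=(4/\Lambda_0)\log p$. The inequality $e^x-1\le x+x^2e^x$ for $x\ge0$ gives

$$\log\mathbb Ee^{\ell R_j}\le q\ell\sqrt p/\Lambda_0+q\ell^2p^{1/4}/\Lambda_0^2=o(1).$$

Thus $\mathbb P\{R_j>\Lambda_0/2\}\le(1+o(1))p^{-2}$. Take a union bound over $j$, fix a realization with all these properties, and let $J$ be any subset of size $m$.

Finally, $\Omega_{aa}\ge1$ gives $\|V_0-\Omega e_a/\sqrt{\Omega_{aa}}\|_2\le L/\sqrt k\to0$. The vector $\Omega e_a/\sqrt{\Omega_{aa}}$ has unit $\Sigma$-norm and is $\Sigma$-orthogonal to $e_j$ for all $j\ne a$. This proves (3). ∎

### A.4 The Lasso pilot acts coordinatewise

Since the sets $\mathcal H_n(\delta)$ are nested, we may assume from now on that $\delta<b/2$.

**Lemma A.2.** *In Example 3.4, $\|\sqrt n\,\hat\theta^1-VZ_+\|_2=o_P(\sqrt m)$, uniformly over $h\in\mathcal H_n(\delta)$.*

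*Proof.* Identify $J$ with the indices $1,\dots,m$ of $h$. Put $t=\sqrt n\lambda=A\sqrt{\log p/\alpha}$ and $\xi=(\sqrt n/n_1)\sum_{i\le n_1}x_i\varepsilon_i$. The vector $\sqrt n\,\hat\theta^1$ minimizes

$$F(\nu)=\tfrac12\|\nu-\sqrt n\theta\|_{\hat\Sigma_1}^2-\langle\xi,\nu\rangle+t\|\nu\|_1 .$$

With high probability, uniformly in $h$,

$$\|\xi\|_\infty\le2t/A,\qquad\|\hat\Sigma_1-\Sigma\|_\infty\le C\sqrt{\log p/n},\qquad\max_{j\in J}|Z_j|\le t,\qquad Z_0>0.$$

Set $\nu^\circ=VZ_+$ and $d=\sqrt n\theta-\nu^\circ$. The smooth part of $F$ has negative gradient $\zeta=\hat\Sigma_1d+\xi$ at $\nu^\circ$.

*Coordinates in $J$.* The normal equations read $V^{\sf T}\xi=\hat Q_1(Z-h)$. They give $\zeta_J=(\hat\Sigma_1)_{JJ}\,\zeta^\circ$, where $\zeta^\circ_j=t+\min(Z_j,0)$. The number $\zeta^\circ_j$ is a subgradient of $t|\cdot|$ at $\nu^\circ_j$. Also,

$$\|\zeta_J-\zeta^\circ\|_2\le t\sqrt m\,\|(\hat\Sigma_1)_{JJ}-\mathrm I\|_F=t\sqrt m\cdot O_P(s/\sqrt n)=o_P(\sqrt m).$$

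*Coordinates outside $J$.* We have $|d_j|\le t+B$ on $J$. The rest of $d$ is $(h_0-Z_0)V_0$, where $h_0-Z_0=O_P(1)$. In particular $\|d\|_1=O_P(st)$. By Lemma 3.3,

$$\max_{j\notin J}|\zeta_j|\le(1-\Lambda_0/2)(t+B)+O_P\big(1+st\sqrt{\log p/n}\big)+2t/A .$$

This is at most $(1-\Lambda_0/4)t$ with high probability.

*Conclusion.* Put $\Delta=\sqrt n\,\hat\theta^1-\nu^\circ$. The inequality $F(\nu^\circ+\Delta)\le F(\nu^\circ)$ gives

$$\tfrac12\|\Delta\|_{\hat\Sigma_1}^2+\tfrac{\Lambda_0t}4\|\Delta_{(J\cup K)^c}\|_1\le\big(\|\zeta_J-\zeta^\circ\|_2+2t\sqrt k\big)\|\Delta\|_2=o_P(\sqrt m)\|\Delta\|_2 .$$

It follows that $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$ with high probability. The entrywise bound on $\hat\Sigma_1-\Sigma$ then yields $\|\Delta\|^2_{\hat\Sigma_1}\ge\Lambda_0\|\Delta\|_2^2/2$. Hence $\|\Delta\|_2=o_P(\sqrt m)$. ∎

Since $\|Z_+\|_2\ge Z_0\ge b\sqrt m/4$ with high probability, Lemma A.1 applies in Example 3.4 with $w=g(Z)/\|g(Z)\|_2$. It also applies in Example 3.1, where $u=Vw$ exactly. In both cases, the law of large numbers in (11) gives, uniformly over $\mathcal H_n(\delta)$,

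$$\frac{\|g(Z)\|_2^2}m=\frac{h_0^2}m+\gamma(G_h)+o_P(1),\qquad\hat r=\frac{h_0^2/m}{h_0^2/m+\gamma(G_h)}+o_P(1). \tag{12}$$

This proves the claim about $\hat r$ in Theorem 3.5.

For the rest of that theorem we work in (11). There, $Y=\alpha Z+\beta Z'\sim\mathsf N(h,\mathrm I)$ and $D=Z-Y\sim\mathsf N(0,\tau^2\mathrm I)$ are independent.

### A.5 Proof of Theorem 3.5: lower bound

We may assume that $G$ dominates a positive multiple of Lebesgue measure on $[-B,B]$. Indeed, let $G'$ be a mixture of $G$ with a small multiple of the uniform law. The set $\mathcal H_n(\delta/2)$ for $G'$ lies inside the set $\mathcal H_n(\delta)$ for $G$, and $\omega$ is continuous.

**A family of priors.** Fix a bounded function $\phi$ with $\int\phi\,dG=0$, such that $\psi(y)=\mathbb E[\phi(\mathsf H)\mid\mathsf Y=y]$ is not identically zero. For $\eta\in\mathbb R^2$ and large $m$, let

$$h_0=b\sqrt m+\eta_0,\qquad h_1,\dots,h_m\overset{\rm iid}\sim(1+\eta_1\phi/\sqrt m)\,dG .$$

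For each fixed $\eta$, we have $h\in\mathcal H_n(\delta)$ with high probability. A bound of the form (9) for these mixtures therefore bounds the worst case over $\mathcal H_n(\delta)$.

**The conditional law of $W$.** Given $(Y,D)$, the variables $h_j$ are independent and bounded. Differentiating the posterior shows that $\psi'(y)=\operatorname{Cov}(\mathsf H,\phi(\mathsf H)\mid\mathsf Y=y)$. Uniformly in $Y_j$, the conditional mean and variance of $h_j$ are therefore

$$\mu(Y_j)+\eta_1\psi'(Y_j)/\sqrt m+O(1/m)\qquad\text{and}\qquad v(Y_j)+O(m^{-1/2}).$$

In probability, $\|g(Z)\|_2^2/m\to\gamma/(1-r)$, $w_0\to\sqrt r$ and $\max_{j\ge1}|w_j|\to0$. The law of large numbers also gives

$$\frac1{\sqrt m}\sum_{j\ge1}w_j\psi'(Y_j)\to\kappa:=\sqrt{\frac{1-r}\gamma}\,\mathbb E[\bar g(\mathsf Y)\psi'(\mathsf Y)],$$

$$\frac1{\beta c}+\sum_{j\ge1}w_j^2v(Y_j)\to\sigma_*^2:=\frac1{\beta c}+\frac{1-r}\gamma\,\mathbb E[g(\mathsf Z)^2v(\mathsf Y)].$$

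Replace $W$ by the equivalent statistic

$$\tilde W=W-w_0b\sqrt m-\sum_{j\ge1}w_j\mu(Y_j).$$

By Lindeberg's theorem, its conditional law given $(Y,D)$ converges weakly, in probability, to $\mathsf N(\sqrt r\eta_0+\kappa\eta_1,\sigma_*^2)$. This law is a convolution with the fixed Gaussian $\mathsf N(0,(\beta c)^{-1})$. So the densities converge pointwise, and Scheffé's lemma gives convergence in total variation.

**Local asymptotic normality.** For each $\eta$, the law of $(Y,D,\tilde W)$ is thus within $o(1)$ of a product law with the following independent factors:

- $Y_0-b\sqrt m\sim\mathsf N(\eta_0,1)$;
- $Y_1,\dots,Y_m$, which are i.i.d. with likelihood ratio $1+\eta_1\psi/\sqrt m$ relative to $\eta=0$;
- $D$, whose law does not involve $\eta$;
- $\tilde W\sim\mathsf N(\sqrt r\eta_0+\kappa\eta_1,\sigma_*^2)$.

This product family is locally asymptotically normal, with

$$\mathcal J=\begin{pmatrix}1&0\\0&\mathbb E\psi^2\end{pmatrix}+\frac1{\sigma_*^2}\begin{pmatrix}r&\sqrt r\kappa\\ \sqrt r\kappa&\kappa^2\end{pmatrix},\qquad\frac1{(\mathcal J^{-1})_{00}}=1+\frac r{\sigma_*^2+\kappa^2/\mathbb E\psi^2}. \tag{13}$$

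Inequality (9) uses finitely many values of $\eta$ at a time, so the approximation errors do not affect it. This proves Definition 2.1(i) with the value in (13).

**The least favorable direction.** Stein's identity gives $\mathbb E[\bar g\psi']=\mathbb E[\chi\psi]$. We claim that the functions $\psi$ are dense among the centered square-integrable functions of $\mathsf Y$.

Suppose that such a function $f$ is orthogonal to every $\psi$. Then $\int f(y)\varphi(y-x)\,dy=0$ for $G$-almost every $x$, and hence for Lebesgue-almost every $x\in[-B,B]$. Uniqueness of Laplace transforms gives $f=0$, which proves the claim.

Since $\chi$ is centered, it follows that

$$\sup_\phi\ \kappa^2/\mathbb E\psi^2=(1-r)\,\mathbb E\chi^2/\gamma .$$

By (10), the infimum over $\phi$ of the value in (13) is $I_{\omega(G)}(r)$. ∎

### A.6 Proof of Theorem 3.5: upper bound

Take any sequence $h\in\mathcal H_n(\delta_n)$ with $\delta_n\to0$. The empirical distribution of $Y_1,\dots,Y_m$ converges to $G*\mathsf N(0,1)$ in Kolmogorov distance, in probability. Distributions on $[-B,B]$ form a compact set, and Gaussian convolution is injective. Hence $\hat G\to G$ weakly, in probability.

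It follows that $\hat I\to I:=I_{\omega(G)}(r)$. Also, $\hat\mu\to\mu$ locally uniformly, and both functions are bounded by $B$. Therefore $\sum_j(\hat\mu-\mu)^2(Y_j)=o_P(m)$.

Given $Y$, the variables $g(Z_j)-\bar g(Y_j)$ are independent and centered, with variance at most $\tau^2$. Since $\hat\mu$ is a function of $Y$, replacing it by $\mu$ changes $\hat S$ by $o_P(\sqrt m)$. After this replacement, the $j$th summand of $\hat S-S$ is

$$\begin{aligned}E_j&=\big[\bar g(Y_j)(Y_j-h_j)-\bar g'(Y_j)\big]+\big(g(Z_j)-\bar g(Y_j)\big)\big(\mu(Y_j)-h_j\big)\\&=\chi(Y_j)+g(Z_j)\big(\mu(Y_j)-h_j\big).\end{aligned}$$

The first form shows that $\mathbb EE_j=0$ for every value of $h_j$. The $E_j$ are independent and have bounded fourth moments. Their variance is a continuous function of $h_j$. By the second form and (10), the average variance tends to $\gamma\omega(G)$. Lyapunov's theorem gives

$$(\hat S-S)/\sqrt m\Rightarrow\mathsf N(0,\gamma\omega(G)).$$

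The sum $\sum_jE_j$, the noise in $W$, and $Y_0-h_0$ are independent. By (12), the pair $(Y_0-h_0,\ \tilde h_0-h_0)$ converges to independent centered normal variables, with variances

$$1\qquad\text{and}\qquad\frac{(\beta c)^{-1}+(1-r)\omega(G)}r=\frac1{I-1}.$$

The weighted average in (6) therefore has limiting variance $1/I$. ∎

### A.7 Proof of Proposition 3.6

**The bound $\omega\le1/\beta$.** Put $\mathsf Z'=\mathsf Y-(\mathsf Z-\mathsf Y)/\tau^2$. Then $\mathsf Z'-\mathsf H\sim\mathsf N(0,1/\beta)$ is independent of $(\mathsf H,\mathsf Z)$. The law of $\mathsf H$ given $(\mathsf Z,\mathsf Z')$ depends only on $\mathsf Y$. Hence

$$\gamma/\beta=\mathbb E[g(\mathsf Z)^2(\mathsf Z'-\mathsf H)^2]=\mathbb E[g(\mathsf Z)^2v(\mathsf Y)]+\mathbb E[g(\mathsf Z)^2(\mathsf Z'-\mu(\mathsf Y))^2].$$

Stein's identity gives $\mathbb E[g(\mathsf Z)(\mathsf Z'-\mu(\mathsf Y))\mid\mathsf Y]=\chi(\mathsf Y)$. The bound follows from Jensen's inequality and (10).

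**Lasso: values near $1/\beta$.** Let $f(x)=R^{-1}\cos^2(\pi x/(2R))$ on $[-R,R]$. This density has Fisher information $\mathcal I(f)=\pi^2/R^2$. For $N>0$, take

$$G_N(dh)\propto e^{\alpha h^2/2}f(h+N)\,dh .$$

Given $\mathsf Z=z$, the variable $\mathsf H+N$ has density $f_z(x)\propto f(x)e^{\alpha zx}$, whatever the value of $N$. The van Trees inequality [GL95] bounds the Bayes risk below by the reciprocal of the sum of the prior and sample informations. Applied to the further observation $\mathsf Z'$, it gives

$$\mathbb E[v(\mathsf Y)\mid\mathsf Z=z]\ge\big(\beta+\mathcal I(f_z)\big)^{-1}.$$

The right side is continuous in $z$.

Reweight the law of $\mathsf Z$ by $z_+^2/\gamma$. The resulting density is proportional to

$$z^2e^{-\alpha Nz}\cdot e^{-\alpha z^2/2}\int f(x)e^{\alpha zx}\,dx,\qquad z>0.$$

The second factor is bounded, continuous and equal to one at zero. So this law concentrates at zero as $N\to\infty$. By (10),

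$$\liminf_{N\to\infty}\omega(G_N)\ge(\beta+\pi^2/R^2)^{-1}.$$

Now let $R\to\infty$.

**Lasso: values near $0$.** Let $G$ be the point mass at $-N$, so that $v=0$. Let $\mathsf Z_1,\mathsf Z_2$ be conditionally independent copies of $\mathsf Z$ given $\mathsf Y$. Their average $\bar{\mathsf Z}$ has law $\mathsf N(-N,1+\tau^2/2)$. By (4),

$$\gamma\omega=\mathbb E\big[(\mathsf Z_1\mathsf Z_2+1)\mathbb 1\{\mathsf Z_1,\mathsf Z_2>0\}\big]\le\mathbb E\big[(\bar{\mathsf Z}^2+1)\mathbb 1\{\bar{\mathsf Z}>0\}\big].$$

On the other hand, $\gamma=\mathbb E\mathsf Z_+^2$ with $\mathsf Z\sim\mathsf N(-N,1+\tau^2)$. Comparing Gaussian tails gives $\omega\to0$ as $N\to\infty$. All intermediate values occur, by continuity along mixtures.

**Least squares.** Substitute $\bar g(y)=y$ into (4). ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1: upper bounds

We use the standard Lasso bounds for Gaussian designs with bounded spectrum [BRT09, RWY10, BC13]. Suppose that $n'\gg s\log p$ i.i.d. samples are used, with penalty $A\sqrt{\log p/n'}$. Then, uniformly over $s$-sparse $\theta$,

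$$\|\hat\theta-\theta\|_1=O_P\big(s\sqrt{\log p/n'}\big),\quad\|\hat\theta-\theta\|_2=O_P\big(\sqrt{s\log p/n'}\big),\quad\|\hat\theta\|_0=O_P(s). \tag{14}$$

Fix a sequence $\theta\in\Theta_n(\delta_n)$ with $\delta_n\to0$. We have the decomposition

$$T_\ell(q;f)-\langle q,\theta\rangle=\frac1{n_\ell}\sum_i\langle f,x_i\rangle\varepsilon_i+\langle q-\hat\Sigma_\ell f,\hat\theta^1-\theta\rangle.$$

Suppose that $f$ is determined by the design of batch $\ell$ and by earlier data, and that $\|\hat\Sigma_\ell f-q\|_\infty=O_P(\sqrt{\log p/n})$. The last term is then $O_P(s\log p/n)$, so

$$T_\ell(q;f)-\langle q,\theta\rangle=\sqrt{f^{\sf T}\hat\Sigma_\ell f/n_\ell}\;\xi_\ell+o_P(n^{-1/2}), \tag{15}$$

where $\xi_1,\xi_2$ are independent standard normal variables.

Now let $q$ be bounded in $\ell_2$ and determined before batch $\ell$. Bernstein's inequality, applied conditionally, shows that $f=\Omega_\ell q$ satisfies the condition for (15). It also shows that $f^{\sf T}\hat\Sigma_\ell f=q^{\sf T}\Omega_\ell q+o_P(1)$.

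**Part 1.** The vector $f=\Omega_\ell e_a$ is feasible for (7) with high probability. The Cauchy–Schwarz inequality, applied to $f^{\sf T}\hat\Sigma_\ell f_\ell$, gives

$$\frac{\big((\Omega_\ell)_{aa}-C\|f\|_1\sqrt{\log p/n}\big)_+^2}{f^{\sf T}\hat\Sigma_\ell f}\le\hat\sigma_\ell^2\le f^{\sf T}\hat\Sigma_\ell f.$$

By (1) and (14), $\|f\|_1=O_P(\sqrt s)$. Hence $\hat\sigma_\ell^2=(\Omega_\ell)_{aa}+o_P(1)$. Since $\hat r\to r$, both ratios $\hat\sigma_\ell^2/\Omega_{aa}$ have deterministic limits. By (15), the estimator (8) attains $I_{1/\beta}(r)$.

**Part 2.** Compute a Lasso estimate from the first $n_0=\lceil n/\min(\rho_n,\log n)\rceil$ samples, and let $\tilde u$ be its direction. Then $n_0=o(n)$, $n_0\gg s\log p$ and $n/n_0=o(\rho_n^2)$. By (14), both $u$ and $\tilde u$ are within $o_P(1)$ of the deterministic vector $\theta/\|\theta\|_\Sigma$. Put

$$f=(\Sigma+\beta c\,\Sigma\tilde u\tilde u^{\sf T}\Sigma)^{-1}e_a,\qquad q_1=\alpha\Sigma f,\qquad q_2=e_a-q_1.$$

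Then $q_2=\beta\Sigma_2f+o_P(1)$ in $\ell_2$.

Use the estimator $T_1(q_1;\Omega q_1)+T_2(q_2;\Omega_2q_2)$, where the average in $T_1$ omits the first $n_0$ samples. By (15), $\sqrt n$ times its error equals

$$\sqrt{\alpha f^{\sf T}\Sigma f}\;\xi_1+\sqrt{\beta f^{\sf T}\Sigma_2f}\;\xi_2+o_P(1).$$

Both coefficients are within $o_P(1)$ of bounded deterministic sequences. Their squares add up to $\Omega_{aa}/I_1(r)+o_P(1)$. ∎

### B.2 Proof of Theorem 4.1: lower bounds

**Part 1.** Fix $\delta>0$ and a compactly supported $G$. In Example 3.4, every $\theta(h)$ with $h\in\mathcal H_n(\delta')$ is $s$-sparse. For large $n$ it satisfies

$$\|\theta(h)\|_2\ge\sqrt m\,(\lambda-B/\sqrt n)\ge\sqrt{s\log p/n}.$$

By (12), all these parameters belong to $\Theta_n(\delta)$ when $\delta'$ is small and $n$ is large. Theorem 3.5 then gives Definition 2.1(i) with $I_{\omega(G)}(r)$. By Proposition 3.6, we may let $\omega(G)\to1/\beta$.

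**Part 2.** Choose $j\in J$, and take

$$V=[V_0,e_j],\qquad w=(\sqrt r,\sqrt{1-r}),\qquad\theta^*=\rho_nVw.$$

For bounded $h\in\mathbb R^2$, the bounds (14) give $\|u-Vw\|_\Sigma=o_P(1)$. Thus Lemma A.1 applies with this constant $w$. In particular, $\theta(h)\in\Theta_n(\delta)$ for large $n$.

Model (11) is now a Gaussian shift with information matrix $\mathcal J=\mathrm I+\beta c\,ww^{\sf T}$. Since $1/(\mathcal J^{-1})_{00}=I_1(r)$, inequality (9) completes the proof. ∎
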